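# How Much State Diversity? The Optimal Density Exponent for Distilling Lipschitz Experts in Smooth Noisy Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline behavior distillation (OBD) replaces a large control dataset with a few state–action pairs. State density weighting (SDW) multiplies the OBD loss by $d(s)^{-\tau}$ to favor rare states, and the choice of $\tau$ has been left open. We determine it in a minimax model. The expert is Lipschitz in $k\ge3$ state variables and has bounded actions. The environment is smooth in the action, has Gaussian noise, and may have a hidden internal state. Given a log-Lipschitz envelope $d$ of the expert's state density, we first characterize the worst-case return gap of *every* deterministic policy up to constants. We then find the optimal gap for every budget $N$ and horizon $T\ge 2$. For sufficiently light tails it scales asymptotically as $T^{3/2}N^{-2/k}$, whereas trajectory-divergence bounds give $T^{3/2}N^{-1/k}$. Clipped SDW with $\tau=2/(k+4)$ attains the optimum for every learner that supports local edits, such as a regression tree. For trees, unclipped SDW with any other exponent in $[0,1)$ loses a power of $T$ on some instance. No $N$-bit distiller improves on the optimum by more than a constant, even if it knows the dynamics. Neither does an interactive learner that observes states and makes $N$ expert queries.

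## 1 Introduction

Offline behavior distillation synthesizes a small dataset from which behavioral cloning recovers a good policy [2]. The distiller cannot run the environment, so it minimizes an imitation loss on stored states. A small budget leaves part of this loss unremoved, and the distiller must decide where to leave it.

Lei, Cheng and Tao [1] observed that diverse data can distill better than data of higher quality. They proposed weighting the loss at $s$ by $d(s)^{-\tau}$, tuned $\tau$ by experiment, and asked how to select it automatically. Answering this requires more than an upper bound on the return gap. One needs to know which offline quantity controls the gap from both sides.

We identify that quantity for Lipschitz experts in smooth environments with Gaussian noise and a possibly hidden internal state. No stability, mixing or recoverability is assumed. Locally, the environment responds to two features of the imitation error: its correlation with Lipschitz functions and its mean square. Over a long horizon, these local effects add in quadrature.

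For a learner that supports local edits, minimizing a squared loss reduces the first feature to the order of the squared approximation error. The return is then governed by a *fourth* power of that error, although the objective contains only a second power. The weight $d^{-2/(k+4)}$ corrects this mismatch.

Within this model, our contributions are:

- **The offline objective.** Theorem 2 gives the worst-case return gap of every deterministic policy, up to constants depending only on the dimension and smoothness.
- **The optimal rate.** For $k\ge3$, Theorem 3 gives matching bounds at every budget and horizon. The dependence on the budget is the square of the usual regression rate. It is attained offline by clipped SDW, and also by non-adaptive expert queries.
- **The optimal exponent.** The exponent is $2/(k+4)$ for every density. Theorem 4 shows that, for regression trees, the unclipped weight with any other exponent in $[0,1)$ can lose a power of the horizon.

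## 2 Related Works

**Behavior Distillation.** Lupu et al. [3] optimize synthetic data directly for return. Lei et al. [2] introduce the offline problem, with a linear-horizon bound involving the learner's own state distribution. The bound in [1] involves the learner's probability of returning to the expert's support. Neither quantity is determined by the expert's data, and neither bound selects $\tau$. Kinoshita et al. [4] bound the memory needed to distill supervised multi-index tasks.

**Imitation Learning.** Ross and Bagnell [5] prove the quadratic compounding bound, which DAgger [6] improves through interaction and recoverability. Foster et al. [7] control the gap by a divergence between trajectory laws. In our setting, this approach is first order in the root mean squared action error. Simchowitz et al. [8] show that errors can compound exponentially in noiseless continuous control. Saldi et al. [9] and Cao and Xie [10] bound the cost of quantizing actions. Second-order dependence on the error is familiar around an *optimal* linear-quadratic controller [11]. Our upper bounds do not need an optimal expert, and they hold for all bounded rewards at once.

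**Quantization and Approximation.** Several of our ingredients are classical. Point density $d^{k/(k+4)}$ is Zador's allocation for fourth-power distortion [12]. Orthogonality gives second-order accuracy for centroid quantizers [13] and in the Aubin–Nitsche argument [14]. We also use stratified sampling [15], Dudley's dyadic estimate for Lipschitz test functions [16], and a variation-distance bound in the spirit of [17]. What we add is the two-sided closed-loop characterization and its consequences for distillation.

## 3 Preliminaries

**Smooth Noisy Environments.** A policy is a measurable map $\pi:\mathbb R^k\to\mathcal A$, where $\mathcal A$ is the closed unit ball of a Euclidean space. The environment has an internal state $y_t$ in a standard Borel space and evolves by

$$s_t=o(y_t)+\xi_t,\quad a_t=\pi(s_t),\quad z_t=f(y_t,s_t,a_t)+\zeta_t,\quad y_{t+1}\sim P(\cdot\mid y_t,z_t).$$

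Here $\xi_t,\zeta_t$ are independent standard Gaussian vectors, and $z_t$ may have any finite dimension. The return is $J(\pi)=\mathbb E\sum_{t=1}^T r(y_{t+1},s_{t+1})$, with $r\in[0,1]$. The initial law and the measurable objects $o,P,r$ are arbitrary.

**Assumption 1.** The expert $\pi^*$ is $1$-Lipschitz. For each $y$, both $f(y,\cdot,\cdot)$ and $\partial_af(y,\cdot,\cdot)$ are $L$-Lipschitz in $(s,a)$, where $L>0$ is fixed.

**Remark 1.** Taking $y_{t+1}=z_t$ and $o(y)=y$ gives the usual system $s_{t+1}=f(s_t,a_t)+\mathcal N(0,2I)$, which may be unstable. The general form also allows variables that the policy does not see, such as accumulated progress. Lengths are measured in units of the noise.

Assumption 1 holds throughout. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $k$ and $L$. We write $\varphi$ for the standard Gaussian density and $\Phi$ for the normal distribution function.

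**State Density.** Let $d^*$ be the average density of $s_1,\dots,s_T$ under $\pi^*$. Fix a probability density $d$ whose logarithm is $1$-Lipschitz. Let $\mathcal M(d)$ consist of the environments with $d^*\le\Lambda d$, and define

$$\operatorname{Gap}(\pi)=\sup_{\mathcal M(d)}|J(\pi^*)-J(\pi)|.$$

The constant $\Lambda=\Lambda(k)$ is chosen large enough for two facts.

1. Every environment belongs to $\mathcal M(d)$ for $d=d^* * K$, where $K(s)\propto e^{-|s|}$. Indeed, $d^*$ is a mixture of translates of $\varphi$, and $\varphi\le\Lambda\,\varphi*K$.
2. For $j\in\mathbb Z^k$, put $Q_j=j+[0,1)^k$ and $d_j=\int_{Q_j}d$. Then $\sum_jd_j\varphi(s-j)\le\Lambda d(s)$, because $d_j\le d(s)e^{|s-j|+\sqrt k}$.

We also have $d\asymp d_j$ on $Q_j$ and $(d*\varphi)(j)\le Cd_j$.

### 3.1 Offline Behavior Distillation

A learner maps a finite, possibly empty, dataset $\mathcal D$ of state–action pairs to a policy $\pi_{\mathcal D}$. We use the population objective with a size penalty,

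$$\mathcal H(\mathcal D)=\int w(s)\,|\pi_{\mathcal D}(s)-\pi^*(s)|^2\,ds+\lambda|\mathcal D|.\tag{1}$$

The choice $w=d$ is policy-based cloning. The choice $w=d^{1-\tau}$ is SDW without the action-value factor used in [1].

For $\delta\in\{1,\frac12,\frac14,\dots\}$, a *$\delta$-grid function* on a unit cube is constant on each of its $\delta^{-k}$ dyadic subcubes of side $\delta$. Let $\Pi$ denote projection onto $\mathcal A$.

**Definition 1 (Editable learner).** Given $\mathcal D$ and a $\delta$-grid function $u$ on $Q_j$, an *overwrite* replaces $\pi_{\mathcal D}$ on $Q_j$ by $\Pi(u)$. A *shift* replaces it there by $\Pi(\pi_{\mathcal D}+u)$. A learner is editable if every such modified policy is produced by a dataset with at most $|\mathcal D|+\delta^{-k}$ pairs.

Our running example is the **tree learner**. Its dataset lists the centers of dyadic cubes that partition finitely many unit cubes, with one action for each. The policy plays the listed action on each cube and $0$ elsewhere. This learner is editable, since refining a dyadic partition of $Q_j$ by the $\delta$-grid adds at most $\delta^{-k}$ cubes.

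## 4 Does the Loss Determine the Return?

Write $e=\pi-\pi^*$. The trajectory-divergence argument gives the following baseline.

**Theorem 1 (Standard; cf. [7]).** $\operatorname{Gap}(\pi)\le CT^{3/2}(\mathbb E_d|e|^2)^{1/2}$.

*Proof.* Given $(y_t,s_t)$, the two laws of $z_t$ have KL divergence at most $L^2|e(s_t)|^2/2$. Apply the chain rule and Pinsker's inequality. ∎

For fixed $d$, the best worst-case root mean squared error for a Lipschitz function, from $N$ labels or $N$ bits, is at least of order $N^{-1/k}$. Theorem 1 therefore cannot give a rate better than $T^{3/2}N^{-1/k}$.

This bound ignores the sign and the location of the errors. The scalar errors $e(s)=\epsilon$ and $e(s)=\epsilon\sin(s^{(1)}/\epsilon)$, where $s^{(1)}$ is the first coordinate, have comparable losses. Yet the next theorem gives them gaps of order $T^{3/2}\epsilon$ and $T^{3/2}\epsilon^2$, respectively, until these reach $T$.

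## 5 Theoretical Analysis

**Definition 2 (Local bias and local loss).** Let $U_j=j+(-1,1)^k$. Let $\mathcal G_j$ be the set of $1$-Lipschitz vector fields that vanish outside $U_j$. Define

$$b_j=\sup_{G\in\mathcal G_j}\int\langle e,G\rangle,\qquad v_j=\int_{U_j}|e|^2,\qquad \ell_j=b_j+v_j.$$

**Definition 3 (Closed-loop loss).** A *stake profile* is a sequence $g_j\in[0,1]$ with $T\sum_jd_jg_j^2\le1$. The closed-loop loss is the supremum over stake profiles

$$\Psi(\pi)=\sup_g\;T\sum_jd_jg_j\ell_j.$$

This quantity depends only on $e$, $d$ and $T$.

**Theorem 2 (Main Theorem I).** *Under Assumption 1, for every $k,T\ge1$, every density $d$ with $1$-Lipschitz logarithm, and every policy $\pi$,*

$$\operatorname{Gap}(\pi)\asymp T\min\{1,\Psi(\pi)\}.$$

We use three lemmas, proved in Appendix A. For $A\subseteq\mathbb Z^k$, put

$$\Psi_A=T\sum_{j\in A}d_j\ell_j+\Big(T\sum_{j\notin A}d_j\ell_j^2\Big)^{1/2}.$$

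**Lemma 1.** $\Psi\le\inf_A\Psi_A\le2\Psi$.

The improvement over Theorem 1 comes from integrating out $s_t$ before comparing trajectories. The tent functions $\chi_j(s)=\prod_i(1-|s^{(i)}-j^{(i)}|)_+$ sum to one. At each step, draw an auxiliary index $j_t$ with probabilities $\chi_j(s_t)$. Then $(y_t,j_t,z_t)$ is a Markov chain, and

$$\Pr(j_t=j\mid y_t=y)=M_j(y):=\int\chi_j(s)\varphi(s-o(y))\,ds$$

under every policy. Only the density of $z_t$ given $(y_t,j_t)$ depends on the policy. Call it $p_{y,j}$ under $\pi$ and $p^*_{y,j}$ under $\pi^*$.

**Lemma 2 (One step).** *With $\varphi_2=\varphi*\varphi$,*

$$M_j(y)\operatorname{TV}(p^*_{y,j},p_{y,j})\le C\varphi_2(j-o(y))\,\ell_j,$$

$$M_j(y)\operatorname{KL}(p^*_{y,j}\|p_{y,j})\le C\varphi_2(j-o(y))\,\ell_j^2.$$

**Lemma 3 (Test environment).** *Fix $\pi^*$, a stake profile $g$, and fields $G_j\in\mathcal G_j$. There is an environment in $\mathcal M(d)$ in which*

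$$J(\pi^*)-J(\pi)\ge cT\min\Big\{1,\;T\sum_jd_jg_j\Big(\int\langle e,G_j\rangle+v_j\Big)\Big\}$$

*for every $\pi$ satisfying $\int\langle e,G_j\rangle\ge0$ for all $j$. If all $G_j$ vanish, then $\pi^*$ is optimal in this environment.*

*Proof of Theorem 2.* For the lower bound, apply Lemma 3 with $g$ and $G_j$ that come within a factor of two of the suprema defining $\Psi$ and $b_j$.

For the upper bound, fix an environment and a set $A$. Let $\mathbb P$ and $\mathbb P^*$ be the laws of the chain above, up to $y_{T+1}$, under the two policies. The expected reward given $y_{t+1}$ does not depend on the policy, so

$$|J(\pi^*)-J(\pi)|\le T\operatorname{TV}(\mathbb P^*,\mathbb P).$$

Modify both chains as follows. When $j_t\in A$, draw $z_t$ from the common sub-density $\min(p_{y,j},p^*_{y,j})$, and kill the chain with the remaining probability. Call the resulting laws $\tilde{\mathbb P}$ and $\tilde{\mathbb P}^*$. On surviving histories, each is dominated by its original law. Moreover,

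$$\sum_{t=1}^T\mathbb E^*\varphi_2(j-o(y_t))=T(d^**\varphi)(j)\le CTd_j.$$

Lemma 2 and the chain rule therefore give

$$\tilde{\mathbb P}^*(\text{killed})\le CT\sum_{j\in A}d_j\ell_j,\qquad \operatorname{KL}(\tilde{\mathbb P}^*\|\tilde{\mathbb P})\le CT\sum_{j\notin A}d_j\ell_j^2.$$

The distance between each chain and its modification is its killing probability. The two killing probabilities differ by at most $\operatorname{TV}(\tilde{\mathbb P}^*,\tilde{\mathbb P})$. By the triangle inequality and Pinsker's inequality,

$$\operatorname{TV}(\mathbb P^*,\mathbb P)\le2\tilde{\mathbb P}^*(\text{killed})+2\operatorname{TV}(\tilde{\mathbb P}^*,\tilde{\mathbb P})\le C\Psi_A.$$

Lemma 1 and the bound $\operatorname{TV}\le1$ finish the proof. ∎

**Effect of Rare States.** Suppose a set of cubes has total mass $x\ge1/T$ and contributes $\epsilon^2$ to $\sum_jd_jv_j$. Setting $g_j=(Tx)^{-1/2}$ on this set gives $\Psi\ge\epsilon^2\sqrt{T/x}$. Thus the same average loss can do more damage when it is concentrated on rare states. The amplification stops growing at $x=1/T$, which leads to the clipping below.

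## 6 Optimal State Density Weighting

Let $T\ge2$ and

$$\tau_*=\frac2{k+4},\qquad g_j=\min\{1,(\theta/d_j)^{\tau_*}\},\qquad w_j=d_jg_j.$$

Choose $\theta>0$ so that $T\sum_jd_jg_j^2=1$. This is possible because the left side increases continuously from $0$ to $T$. The **clipped SDW weight** is

$$w(s)=d(s)\min\{1,(\theta/d(s))^{\tau_*}\}.$$

For a budget $N\ge1$, let $\lambda>0$ be the unique solution of

$$\sum_j\min\big\{w_j/\lambda,\;(w_j/\lambda)^{k/(k+2)}\big\}=N.\tag{2}$$

Define

$$h_j=\min\{1,(\lambda/w_j)^{1/(k+2)}\},\qquad \Delta(N)=\sum_jw_jh_j^2=\lambda N,\qquad \Gamma(N)=T\min\{1,T\Delta(N)\}.$$

Let $\delta_j$ be the power of two in $(h_j/2,h_j]$. Dividing $\lambda$ by $a\ge1$ multiplies the left side of (2) by at least $a^{k/(k+2)}$. Hence

$$\Delta(aN)\ge a^{-2/k}\Delta(N)\qquad(a\ge1).\tag{3}$$

> **Algorithm 1: Density-tempered selection**
>
> 1. Split each $Q_j$ with $w_j>\lambda$ into cubes of side $\delta_j$.
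> 2. In each small cube, independently draw one uniform state and query its expert action.
> 3. Play that action throughout the small cube. Play $0$ elsewhere.

**Theorem 3 (Main Theorem II).** *Let $k\ge3$, $T\ge2$ and $N\ge1$, and let $\log d$ be $1$-Lipschitz. Under Assumption 1:*

*(a) For every expert and editable learner, every minimizer of (1) with the above $w$ and $\lambda$ satisfies $|\mathcal D|\le CN$ and $\operatorname{Gap}(\pi_{\mathcal D})\le C\Gamma(N)$.*

*(b) For every expert, Algorithm 1 makes at most $2^kN$ queries, and its output satisfies $\mathbb E\operatorname{Gap}(\pi)\le C\Gamma(N)$.*

*(c) In each case below, there are an expert and an environment in $\mathcal M(d)$, with the expert optimal, such that $J(\pi^*)-J(\pi)\ge c\Gamma(N)$:*

- *(i) for all $\pi$ in any given family of at most $2^N$ policies;*
- *(ii) for all $\pi$ produced by the tree learner from at most $N$ pairs;*
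- *(iii) in expectation, for the output of any given randomized algorithm that makes at most $N$ adaptive expert queries. The algorithm may run any number of episodes, in which it observes only the states $s_t$.*

Case (i) covers any fixed deterministic learner reading $N$ bits, including a neural network with a fixed training procedure. The distiller may know the environment and optimize the return directly. By (3), using $B$ bits per pair can improve on $\Gamma(N)$ by at most a factor $CB^{2/k}$.

The proof uses the following standard multiscale estimate.

**Lemma 4.** *Let $\omega>0$ be a weight on a unit cube $Q$ such that $\omega$, $1/\omega$ and their Lipschitz constants are at most $C$. Let $\|\cdot\|$ be the norm of $L^2(Q,\omega)$, and let $P_\delta$ be the orthogonal projection onto $\delta$-grid functions. For every dyadic $\delta_0\le1$ and every $1$-Lipschitz $G$ with $|G|\le1$,*

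$$\Big|\int_Q\langle e,G\rangle\Big|\le C\delta_0\|e\|+C\sum_{\delta_0\le\delta\le1}\delta\,\|P_\delta e\|,$$

*where the sum is over dyadic $\delta$.*

*Proof of Theorem 3.* **Part (a), size.** Start from the empty dataset. On each $Q_j$ with $w_j>\lambda$, overwrite the policy with the expert's values at the centers of the $\delta_j$-grid. This uses at most $2^kN$ pairs and has weighted loss at most $C\Delta(N)$. A minimizer therefore has $\lambda|\mathcal D|\le C\lambda N$.

**Part (a), local errors.** Fix $j$ with $h_j<1$, so that $\lambda=w_jh_j^{k+2}$. Take $\omega=w/w_j$ on $Q_j$. This weight satisfies Lemma 4 because $\log w$ is $1$-Lipschitz.

Overwriting $Q_j$ as above cannot lower the objective, so

$$w_j\|e\|^2\le Cw_jh_j^2+\lambda\delta_j^{-k}.$$

A shift by $-P_\delta e$ lowers the weighted loss by at least $w_j\|P_\delta e\|^2$, since projection onto $\mathcal A$ cannot increase the error. It raises the penalty by at most $\lambda\delta^{-k}$. Consequently,

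$$\|e\|^2\le Ch_j^2,\qquad \|P_\delta e\|^2\le Ch_j^{k+2}\delta^{-k}\quad(\delta_j\le\delta\le1).\tag{4}$$

Since $k\ge3$, Lemma 4 yields

$$\Big|\int_{Q_j}\langle e,G\rangle\Big|\le Ch_j^2+Ch_j^{(k+2)/2}\sum_{\delta\ge\delta_j}\delta^{1-k/2}\le Ch_j^2.$$

When $h_j=1$, this bound and the bound on $\|e\|$ follow from $|e|\le2$. Each $U_j$ is covered by $2^k$ unit cubes whose values of $h$ are comparable. Hence

$$\ell_j\le Ch_j^2\quad\text{for all }j.\tag{5}$$

**Part (a), the exponent.** The value $\tau_*$ solves $2(1-\tau)/(k+2)=\tau$. Thus $(\theta/w_j)^{2/(k+2)}$ equals $g_j$ when $d_j\ge\theta$, and is at least $1=g_j$ otherwise. With $\eta=(\lambda/\theta)^{2/(k+2)}$, this gives

$$h_j^2\ge\min\{1,\eta\}\,g_j\quad\text{for all }j,\qquad h_j^2\le\eta g_j\quad\text{when }d_j\ge\theta.$$

The first inequality implies $T\Delta(N)\ge\min\{1,\eta\}$. If $T\Delta(N)\ge1$, there is nothing to prove. Otherwise $\eta\le T\Delta(N)$, and for $A=\{j:d_j<\theta\}$,

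$$T\sum_{j\in A}d_jh_j^2+\Big(T\sum_{j\notin A}d_jh_j^4\Big)^{1/2}\le T\Delta(N)+\eta\le2T\Delta(N).\tag{6}$$

Now combine (5), Lemma 1 and Theorem 2.

**Part (b).** The query bound follows from (2). On a cube with $h_j<1$, take $\omega=1$. We have $|e|\le\sqrt k\,\delta_j$ there. The averages of $e$ over the small cubes are independent and have mean zero. On a cube of side $\delta\ge\delta_j$, the projection $P_\delta e$ averages $(\delta/\delta_j)^k$ of them. So (4) holds in expectation.

Lemma 4 and Minkowski's inequality give $(\mathbb E\ell_j^2)^{1/2}\le Ch_j^2$. If $T\Delta(N)<1$, Jensen's inequality and (6) give $\mathbb E\Psi_A\le CT\Delta(N)$, and Theorem 2 applies. Otherwise the claim is trivial.

**Part (c).** Here we compute $\lambda$ and $\delta_j$ for the budget $33N$. Split every $Q_j$ into cubes $R$ of side $\delta_j$. Draw independent fair signs $\sigma_R$, fix a unit vector $\mathbf u$, and set

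$$\pi^*(s)=\sigma_R\operatorname{dist}(s,\partial R)\,\mathbf u\qquad(s\in R).$$

This expert is $1$-Lipschitz and takes values in $\mathcal A$. Give each $R\subseteq Q_j$ the weight $c_R=w_j\delta_j^{k+2}\le\lambda$. By (3), the total weight satisfies

$$W:=\sum_Rc_R\ge\tfrac14\Delta(33N)=\tfrac{33}4\lambda N\ge c\Delta(N).$$

Use the environment of Lemma 3 with the profile $g$ above and $G_j=0$. In it, every policy has gap at least $cT\min\{1,T\sum_jw_jv_j\}$.

For a policy $\pi$, let $\hat\sigma_R$ be the sign of $\int_R\operatorname{dist}(s,\partial R)\langle\pi(s),\mathbf u\rangle\,ds$, with ties resolved as $+1$. If $\hat\sigma_R\ne\sigma_R$, expanding the square gives $\int_R|e|^2\ge c\delta_j^{k+2}$. Therefore

$$\sum_jw_jv_j\ge cX,\qquad X:=\sum_Rc_R\mathbf 1\{\hat\sigma_R\ne\sigma_R\}.$$

*(i)* For fixed $\pi$, Hoeffding's inequality gives

$$\Pr(X\le W/4)\le e^{-W/(8\lambda)}\le e^{-33N/32}<2^{-N}.$$

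So some choice of signs has $X>W/4$ for the whole family.

*(ii)* A tree policy is constant on all but at most $N$ cubes $R$. These exceptions have total weight at most $\lambda N\le W/2$. On every other cube, $\int_R|e|^2\ge c\delta_j^{k+2}$. Thus $\sum_jw_jv_j\ge cW$.

*(iii)* In the environment constructed in Appendix A.3, the states are i.i.d., with a law independent of the signs and the actions. Each query reveals at most one sign, and the other signs remain fair. Hence $\mathbb EX\ge(W-\lambda N)/2\ge W/4$. Since $X\le W$, concavity gives

$$\mathbb E\min\{1,TX\}\ge\frac{\mathbb EX}{W}\min\{1,TW\}\ge\tfrac14\min\{1,TW\}.$$

Some fixed choice of signs attains this average. ∎

The rate has a simple form in terms of the Rényi entropy of the data. Put

$$V=\sum_jd_j^{k/(k+4)},\qquad S=V^{(k+4)/4}.$$

The quantity $S$ is an effective number of occupied unit cubes.

**Corollary 1.** *In the setting of Theorem 3, suppose $V<\infty$. Then*

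$$\Gamma(N)\le T^{3/2}(S/N)^{2/k},$$

*and the ratio of the two sides tends to one as $N\to\infty$ and then $T\to\infty$. For an editable learner, every minimizer of (1) with the unclipped weight $w=d^{1-\tau_*}$ and $\lambda=(V/N)^{(k+2)/k}$ has at most $CN$ pairs and gap at most $CT^{3/2}(S/N)^{2/k}$.*

**Theorem 4 (Other exponents fail).** *Let $k\ge3$, $T\ge2$ and $\tau\in[0,1)$, and put*

$$\kappa=\frac{k+4}{2k+4}\,|\tau-\tau_*|.$$

*There are a density $d$ with $S\le C$, an expert, and an environment in $\mathcal M(d)$ with the following property. For every $N\ge T^{k/2}$ and $\lambda>0$, every minimizer of (1) for the tree learner with $w=d^{1-\tau}$ that has at most $N$ pairs satisfies*

$$J(\pi^*)-J(\pi_{\mathcal D})\ge c\,T^{\kappa}\cdot T^{3/2}(S/N)^{2/k}.$$

In particular, unweighted distillation can lose a factor $T^{1/(k+2)}$. It does so although no dataset of the same size has smaller loss under $d$.

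## 7 Discussion and Limitation

**Discussion.** The optimal multiplier $g$ is also the stake profile used in the hardest environment. SDW can therefore be read as protection against rare states that have a large influence on the return. In this model, the dimension fixes the exponent, while the density and horizon fix the clipping level.

For the state dimensions $17$ and $11$ of the tasks in [1], the formula gives $\tau_*\approx0.095$ and $0.133$. That paper uses $0.1$ by default. This agreement is only suggestive: its experiments lie outside our assumptions, and the formula does not reproduce their ordering of the best exponent across tasks.

**Limitations.** The lower bounds use a hidden accumulator, so a narrower class of environments may favor another weight. The noise must be nondegenerate, and the bounds are informative only when the policy resolves the noise scale on most of the data. The constants can grow quickly with $k$. Part (a) of Theorem 3 concerns the population objective with known $d$. We do not prove that gradient-trained neural networks are editable.

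## 8 Conclusion

For Lipschitz experts in smooth noisy environments, local bias and local loss determine the worst-case return gap up to constants. When $k\ge3$ and the learner is editable, least-squares distillation makes both second order in the local resolution. Clipped density weighting with exponent $2/(k+4)$ then allocates the budget optimally up to constants, without knowledge of the dynamics or interaction with the environment.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

The inequality $\Psi\le\Psi_A$ follows from $g_j\le1$ and Cauchy–Schwarz.

If $T\sum_{\ell_j>0}d_j\le1$, then $g_j=\mathbf 1\{\ell_j>0\}$ is a stake profile, and $\Psi_{\mathbb Z^k}=\Psi$. Otherwise, continuity gives $\eta>0$ such that $g_j=\min\{1,\ell_j/\eta\}$ satisfies $T\sum_jd_jg_j^2=1$. Take $A=\{j:\ell_j>\eta\}$. The first term of $\Psi_A$ is at most $\Psi$. The second is at most

$$\eta=\eta T\sum_jd_jg_j^2\le T\sum_jd_jg_j\ell_j\le\Psi.\qquad∎$$

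### A.2 Proof of Lemma 2

Fix $y,j$ and suppress them where convenient. Let $\psi(s)=\chi_j(s)\varphi(s-o(y))$, let $M=\int\psi$, and let $K_0$ be the Lipschitz constant of $\psi$. Since $\psi$ vanishes outside $U_j$, we have $\psi\le K_0$. Conditionally on $(y,j)$, the state has density $\psi/M$.

Translate $z$ so that $Y=f(s,\pi(s))$ has mean zero. Then $|f|\le C$ on $U_j\times\mathcal A$. By Jensen's inequality,

$$p(z)=\varphi(z)\,\mathbb E e^{\langle z,Y\rangle-|Y|^2/2}\ge c\varphi(z).$$

Hence

$$\chi^2(p^*\|p)\le C\int\frac{(p-p^*)^2}{\varphi}=C\sup_{\int F^2\varphi\le1}\Big(\int F\,(p-p^*)\Big)^2.$$

For such an $F$, set

$$H(u)=\mathbb EF(u+\zeta)=\mathbb E\big[F(\zeta)e^{\langle u,\zeta\rangle-|u|^2/2}\big].$$

Cauchy–Schwarz bounds the first and second directional derivatives of $H$ by $C$ on $|u|\le C$, in any dimension. So $q(s,a)=H(f(s,a))$ has an action gradient that is bounded and Lipschitz on $U_j\times\mathcal A$. Taylor's formula gives

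$$q(s,\pi(s))-q(s,\pi^*(s))=\langle\nabla_aq(s,\pi^*(s)),e(s)\rangle+O(|e(s)|^2).$$

The field $\psi(s)\nabla_aq(s,\pi^*(s))$ is $CK_0$-Lipschitz and vanishes outside $U_j$. Integrating against $\psi/M$ gives $|\int F(p-p^*)|\le CK_0\ell_j/M$. Therefore

$$\chi^2(p^*\|p)\le C(K_0\ell_j/M)^2.$$

With $x=|j-o(y)|$, we have $K_0\le Ce^{-x^2/2+Cx}$ and $M\ge ce^{-x^2/2-Cx}$. Both $K_0$ and $K_0^2/M$ are thus at most $Ce^{-x^2/4}\le C\varphi_2(j-o(y))$. Finally, use $\operatorname{TV}\le\sqrt{\chi^2}$ and $\operatorname{KL}\le\chi^2$. ∎

### A.3 Proof of Lemma 3

The internal state holds the time, an index $j_t$, and an accumulator. The indices are i.i.d. with law $(d_j)$, and $o(y_t)=j_t$. Under every policy, the states are then i.i.d. with density $\sum_jd_j\varphi(s-j)\le\Lambda d(s)$.

At index $j$, use the scalar signal function

$$f=\gamma\left(\Big\langle\frac{G_j(s)}{\varphi(s-j)},\,a-\pi^*(s)\Big\rangle+|a-\pi^*(s)|^2\right).$$

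Assumption 1 holds for a small constant $\gamma>0$. With $n=\lceil T/2\rceil$, the accumulator computes

$$Z=\sum_{t\le n}g_{j_t}\operatorname{sign}(z_t).$$

The reward is $\Phi(-Z)$ at each of the steps $n,\dots,T$, and zero before. If all $G_j=0$, then $f\ge0$ and the expert attains $f=0$, so the expert is optimal.

We have

$$2\Phi(f)-1\ge\sqrt{2/\pi}\,(f-|f|^3/6),\qquad |f|^3\le C\gamma^3|e|^2.$$

For small $\gamma$, integrating against $\varphi(s-j)$ gives

$$\mu_j:=\mathbb E_\pi[\operatorname{sign}(z_t)\mid j_t=j]\ge c\Big(\int\langle e,G_j\rangle+v_j\Big)\ge0.$$

Under the expert, the signs $u_t^*=\operatorname{sign}(z_t)$ are fair. Couple the two runs by overwriting $u_t^*$ with $+1$ with probability $\mu_{j_t}$. Then $Z=Z^*+X$, where $X=\sum_{t\le n}X_t$ and $X_t\in[0,2]$. Different steps are independent, and

$$x:=\mathbb EX=n\sum_jd_jg_j\mu_j,\qquad \mathbb E(Z^*)^2=n\sum_jd_jg_j^2\le1.$$

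Assume $x>0$, since otherwise the claim is trivial. The event

$$E_t=\{|Z^*-g_{j_t}u_t^*|\le2,\ \ X-X_t\le4x\}$$

is independent of $X_t$. By the Chebyshev and Markov inequalities, it has probability at least $1/2$. It is contained in $E=\{|Z^*|\le3,\ X\le2+4x\}$. Thus

$$\mathbb E[X\mathbf 1_E]\ge\sum_t\mathbb E[X_t\mathbf 1_{E_t}]\ge x/2.$$

The reward difference $\Phi(-Z^*)-\Phi(-Z^*-X)$ is always nonnegative. On $E$, it is at least $c\min\{1,X\}\ge cX/(2+4x)$. Its expectation is therefore at least $c\min\{1,x\}$, and it is paid on at least $T/2$ steps. ∎

### A.4 Proof of Lemma 4

Put $\hat G=G/\omega$, which is bounded and Lipschitz. Then $\int_Q\langle e,G\rangle$ is the inner product of $e$ and $\hat G$ in $L^2(Q,\omega)$, and $\|\hat G-P_\delta\hat G\|\le C\delta$. Decompose

$$\hat G=P_1\hat G+\sum_{\delta_0\le\delta<1}(P_\delta-P_{2\delta})\hat G+(\hat G-P_{\delta_0}\hat G).$$

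The term at scale $\delta$ is a $\delta$-grid function of norm at most $C\delta$. Its inner product with $e$ equals its inner product with $P_\delta e$. The last term has norm at most $C\delta_0$. Apply Cauchy–Schwarz to each term. ∎

### A.5 Proof of Corollary 1

Let $Z=\sum_jw_j^{k/(k+2)}$. Equation (2) gives $\Delta(N)\le Z^{(k+2)/k}N^{-2/k}$. By Hölder's inequality,

$$Z=\sum_j(d_jg_j^2)^{\frac k{2k+4}}\,d_j^{\frac k{2k+4}}\le T^{-\frac k{2k+4}}\,V^{\frac{k+4}{2k+4}}.$$

This proves the bound on $\Gamma(N)$.

As $N\to\infty$, monotone convergence in (2) gives $N^{2/k}\Delta(N)\to Z^{(k+2)/k}$. As $T\to\infty$, we have $\theta\to0$, and monotone convergence gives

$$T^{-1}\sim\theta^{2\tau_*}V,\qquad Z\sim\theta^{\tau_*k/(k+2)}V.$$

Hence $TZ^{(k+2)/k}\sim\sqrt T\,S^{2/k}$.

For the unclipped weight, define $h_j$ using $w_j=d_j^{1-\tau_*}$ and the stated $\lambda$. Then $\sum_j(w_j/\lambda)^{k/(k+2)}=N$, so the size bound and (5) follow as before. Moreover, $h_j^2\le(V/N)^{2/k}d_j^{-\tau_*}$. Consequently,

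$$\Psi_\varnothing\le C\sqrt{TV}\,(V/N)^{2/k}=C\sqrt T\,(S/N)^{2/k}.$$

Apply Lemma 1 and Theorem 2. ∎

### A.6 Proof of Theorem 4

Let $\epsilon=T^{-(k+4)/4}$. Let $B$ be a lattice cube made of $n=\lceil T^{1/4}\rceil^k$ unit cubes, placed so that $e^{-|s|}\le\epsilon$ on $B$. Take

$$d(s)\propto e^{-|s|}+\epsilon\, e^{-\operatorname{dist}(s,B)},\qquad \pi^*(s)=\operatorname{dist}(s^{(1)},2\mathbb Z)\,\mathbf u.$$

Then $\log d$ is $1$-Lipschitz, $d_0\asymp1$, and $d_j\asymp\epsilon$ on $B$. Also $Tn\epsilon\asymp1$ and $V\le C(1+n\epsilon^{k/(k+4)})\le C$.

Suppose the minimizer has $n_j$ pairs in $Q_j$. The expert is affine with unit slope there. Any constant action on a subcube of side $\delta$ therefore has integrated squared error at least $\delta^{k+2}/12$. By convexity, and directly if $n_j=0$,

$$v_j\ge\int_{Q_j}|e|^2\ge c(1+n_j)^{-2/k}.\tag{7}$$

Put $x_j=(d_j^{1-\tau}/\lambda)^{k/(k+2)}$. For trees, the objective separates over unit cubes. Compare with a uniform grid of order $x_j$ cells if $x_j\ge1$, and with no pairs otherwise. This gives

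$$d_j^{1-\tau}\int_{Q_j}|e|^2+\lambda n_j\le C\lambda(1+x_j).$$

Together with (7), it yields $1+n_j\asymp1+x_j$.

Let $x_B$ denote the common order of $x_j$ on $B$. The budget implies $x_0\le CN$ and $x_B\le CN/n$. Furthermore,

$$x_0/x_B\asymp\epsilon^{-(1-\tau)k/(k+2)}\asymp nT^{\pm k\kappa/2},$$

with the plus sign when $\tau\le\tau_*$. Since $\kappa\le1/2$ and $N\ge T^{k/2}$, we have $T^{1/2+\kappa}N^{-2/k}\le1$.

If $\tau\le\tau_*$, then $x_B\le CN/(nT^{k\kappa/2})$. By (7), $v_j\ge cT^{1/2+\kappa}N^{-2/k}$ on $B$. Use the stake profile equal to a small constant on $B$ and zero elsewhere.

If $\tau>\tau_*$, then $x_0\le CNT^{-k\kappa/2}$. By (7), $v_0\ge cT^\kappa N^{-2/k}$. Use the profile equal to $T^{-1/2}$ at $j=0$ and zero elsewhere.

In both cases, $T\sum_jd_jg_jv_j\ge cT^{1/2+\kappa}N^{-2/k}$. Lemma 3 with $G_j=0$ gives the required environment, which does not depend on $N$ or $\lambda$. ∎

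## References

[1] S. Lei, Z. Cheng, and D. Tao, "State diversity matters in offline behavior distillation," arXiv:2512.06692, 2025.

[2] S. Lei, S. Zhang, and D. Tao, "Offline behavior distillation," *NeurIPS*, 2024.

[3] A. Lupu, C. Lu, J. Liesen, R. T. Lange, and J. Foerster, "Behaviour distillation," *ICLR*, 2024.

[4] Y. Kinoshita, N. Nishikawa, and T. Toyoizumi, "Dataset distillation efficiently encodes low-dimensional representations from gradient-based learning of non-linear tasks," arXiv:2603.14830, 2026.

[5] S. Ross and D. Bagnell, "Efficient reductions for imitation learning," *AISTATS*, 2010.

[6] S. Ross, G. Gordon, and D. Bagnell, "A reduction of imitation learning and structured prediction to no-regret online learning," *AISTATS*, 2011.

[7] D. J. Foster, A. Block, and D. Misra, "Is behavior cloning all you need? Understanding horizon in imitation learning," *NeurIPS*, 2024.

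[8] M. Simchowitz, D. Pfrommer, and A. Jadbabaie, "The pitfalls of imitation learning when actions are continuous," *COLT*, 2025.

[9] N. Saldi, T. Linder, and S. Yüksel, "Asymptotic optimality and rates of convergence of quantized stationary policies in stochastic control," *IEEE Transactions on Automatic Control*, 2015.

[10] H. Cao and T. Xie, "Understanding behavior cloning with action quantization," arXiv:2603.20538, 2026.

[11] H. Mania, S. Tu, and B. Recht, "Certainty equivalence is efficient for linear quadratic control," *NeurIPS*, 2019.

[12] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[13] G. Pagès and J. Printems, "Optimal quadratic quantization for numerics: the Gaussian case," *Monte Carlo Methods and Applications*, 2003.

[14] P. G. Ciarlet, *The Finite Element Method for Elliptic Problems*. North-Holland, 1978.

[15] S. Haber, "A modified Monte-Carlo quadrature," *Mathematics of Computation*, 1966.

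[16] R. M. Dudley, "The speed of mean Glivenko–Cantelli convergence," *Annals of Mathematical Statistics*, 1969.

[17] Yu. M. Kabanov, R. Sh. Liptser, and A. N. Shiryaev, "On the variation distance for probability measures defined on a filtered space," *Probability Theory and Related Fields*, 1986.
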